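# On the Acceleration and Complexity Bounds of Gradient Descent with Quantized Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

A well-chosen step-size schedule accelerates gradient descent without momentum. On quadratics with condition number $\kappa$, the optimal Chebyshev schedule uses on the order of $\sqrt\kappa$ distinct step sizes. In this paper, we determine what can be achieved with only $k$ distinct step sizes. First, we show that as $\kappa\to\infty$, each additional value improves the optimal iteration count by a factor of exactly $4.5911\ldots$. Then we prove that, for all $k$ and all $\kappa\ge2$, the optimal count for relative error $\epsilon\le1/2$ is $\Theta\big(\kappa^{\alpha(\log\kappa/k)}\log(1/\epsilon)\big)$, with an explicit exponent function $\alpha$ and absolute constants. The lower bounds allow the steps to be selected adaptively from the $k$ values. It follows that $\Theta(\log^2\kappa)$ distinct step sizes are necessary and sufficient for the accelerated rate on quadratics. On general smooth strongly convex functions, the logarithmic number used by the silver schedule is optimal in order.

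## 1 Introduction

The learning-rate schedule is one of the main design choices in training. It is often piecewise constant, with a few stages. The schedules with the best guarantees look different. The Chebyshev schedule reduces the iteration count on quadratics from order $\kappa$ to order $\sqrt\kappa$, but never repeats a step size within a cycle (Young, 1953). The silver schedule reaches $\kappa^{0.7864\ldots}$ on all smooth strongly convex functions, with a hierarchy of step sizes that grows with $\kappa$ (Altschuler & Parrilo, 2025a).

We call the set of values used by a schedule its *codebook*. Small codebooks have been optimized numerically (Yang & Mittal, 2014; Adsuara et al., 2016), and one natural two-valued pattern is known to miss the accelerated rate (Agarwal et al., 2021). To our knowledge, two basic questions have remained open:

- How fast can gradient descent converge with a codebook of size $k$?
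- How large must the codebook be to match an unrestricted schedule?

We answer both for quadratics. The upper bounds use step sizes at geometrically spaced scales and repeat the short steps often enough to undo the overshoot of the long ones. For the general lower bound, we turn a schedule into a conformal map onto a domain with one channel per codebook value. A cut-and-paste argument then shows that geometric spacing is optimal up to a constant factor.

Our contributions are the following.

- For fixed $k$ and $\kappa\to\infty$, we find the optimal iteration count with its leading constant. It is $(1+o(1))\,\kappa\log(1/\epsilon)/(2c^{k-1})$, where $c=4.5911\ldots$.
- We determine the optimal count up to an absolute constant, simultaneously in $k$, $\kappa$ and $\epsilon$.
- We show that adaptive or random selection from a fixed codebook does not improve these bounds.
- We reduce the codebook size for $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ iterations from order $\sqrt\kappa$ to order $\log^2\kappa$, and prove that this is optimal.

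Sections 2 and 3 give the background and the model. Section 4 treats fixed $k$, and Section 5 treats arbitrary $k$. Section 6 derives the codebook size needed for acceleration, and Section 7 compares the results with earlier bounds. The longer proofs are in the appendices.

## 2 Related Works

**Acceleration by Step Sizes:** Agarwal et al. (2021) study stable orderings of the Chebyshev steps. Kalousek (2017) obtains the same asymptotic rate with random steps from a continuous distribution. Beyond quadratics, accelerated schedules are given by Altschuler & Parrilo (2025a; 2025b), Grimmer et al. (2024) and Zhang & Jiang (2024). Ye & Liu (2026) and Jeong & Hong (2026) show that the silver exponent is optimal for predetermined schedules. Their bounds do not depend on the codebook size.

**Schedules with Few Values:** The closest work is on scheduled relaxation for the Jacobi method. Yang & Mittal (2014) formulate essentially the minimax problem of Section 3 and solve it numerically for a few values. Adsuara et al. (2016) extend the computations to larger codebooks. Oymak (2021) and Kelner et al. (2022) obtain large speedups from few step sizes when the spectrum is clustered, which we do not assume. Agarwal et al. (2021) show that cycling one long step and several equal short steps does not give the accelerated rate on a general spectrum.

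**Techniques:** Ding et al. (2019) quantize network weights using exponents that are successive powers of a radix, each reused as in a numeral system. Our geometric codebook uses the same device. The correspondence between real-rooted polynomials and comb domains is classical (see Eremenko & Yuditskii, 2012). Our cut-and-paste argument is a variant of Dubinin's dissymmetrization (see Dubinin, 2014). That method uses reflection symmetry, which our comb lacks, so we replace the reflections by an exchange of pointwise minima and maxima.

## 3 Models and Assumptions

Logarithms are natural unless a base is shown. Gradient descent is the iteration $\mathbf x_{t+1}=\mathbf x_t-h_t\nabla f(\mathbf x_t)$ in exact arithmetic, with real step sizes of either sign. Unless stated otherwise, $f$ is a quadratic with minimizer $\mathbf x^*$ and Hessian $\mathbf A$, whose spectrum lies in $[1,\kappa]$ with $\kappa>1$. Then

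$$\mathbf x_n-\mathbf x^*=p(\mathbf A)(\mathbf x_0-\mathbf x^*),\qquad p(x)=\prod_{t<n}(1-h_tx).$$

Let $N_k(\kappa,\epsilon)$ be the least length of a schedule with at most $k$ distinct values that guarantees $\|\mathbf x_n-\mathbf x^*\|\le\epsilon\|\mathbf x_0-\mathbf x^*\|$ for all such $f$ and $\mathbf x_0$. The guarantee is equivalent to $|p|\le\epsilon$ on $[1,\kappa]$. Since $p$ does not depend on the order of the steps, $N_k$ is also the complexity of piecewise constant schedules with $k$ stages.

A *potential* is a function

$$U(x)=\sum_iw_i\log|1-h_ix|,\qquad w_i>0,\quad\sum_iw_i=1,$$

with at most $k$ terms. Its *rate* on $[1,\kappa]$ is $-\max_{[1,\kappa]}U$. Let $\gamma_k(\kappa)$ be the supremum of these rates. Because $\frac1n\log|p|$ is a potential,

$$N_k(\kappa,\epsilon)\ge\frac{\log(1/\epsilon)}{\gamma_k(\kappa)}.\tag{1}$$

Replacing $h_i$ by the nearest point of $[1/\kappa,1]$ does not increase $|1-h_ix|$ on $[1,\kappa]$. We call this *clipping*. A clipped potential has its roots $r_i=1/h_i$ in $[1,\kappa]$. It vanishes at $0$, and is concave and decreasing up to its first root. If its rate is at least $\gamma>0$, there is therefore a point $x_\gamma\in(0,1]$, below every root, with

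$$U(x_\gamma)=-\gamma,\qquad U\le-\gamma\ \text{ on }[x_\gamma,\kappa].\tag{2}$$

## 4 Codebooks of Fixed Size

Let $c=4.5911\ldots$ be the solution in $(1,\infty)$ of $\log(c-1)=c/(c-1)$. The tangent to the concave function $\log(u-1)$ at $u=c$ is the line $u/(c-1)$. Hence

$$\log|1-u|\le\frac u{c-1}\qquad(u\ge0).\tag{3}$$

### 4.1 Adding one step size

Call a finite block of positive steps *stable* if its polynomial satisfies $|p|<1$ on $(0,1]$.

**Proposition 1.** *For every $a<2c^{k-1}$, there is a stable block with at most $k$ distinct values and mean step size greater than $a$.*

*Proof.* For $k=1$, use one step slightly smaller than $2$. Now take a stable block with length $n$, sum $T$ and largest step $h_{\max}$, and fix $0<\beta<c-1$. Repeat the block $m$ times and append one step of size $\beta mT$. The new polynomial is $\tilde p(x)=p(x)^m(1-\beta mTx)$.

Put $\delta=\min(1,1/h_{\max})$. On $(0,\delta]$ we have $0\le p(x)\le e^{-Tx}$, so (3) gives

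$$|\tilde p(x)|\le\exp\Big(-mTx\Big(1-\frac\beta{c-1}\Big)\Big)<1.$$

On $[\delta,1]$ we have $|\tilde p|\le(\max_{[\delta,1]}|p|)^m(1+\beta mT)<1$ for large $m$. The new mean step is $(1+\beta)mT/(mn+1)$, which can be made arbitrarily close to $cT/n$. Induction on $k$ finishes the proof. ∎

### 4.2 The limit on the gain

**Proposition 2.** *For all $k\ge1$ and $\kappa>1$, we have $\gamma_k(\kappa)\le2c^{k-1}/(\kappa-1)$.*

*Proof.* Let $U$ be clipped, with rate $\gamma>0$. Put $K=\kappa-x_\gamma\ge\kappa-1$. After merging equal roots,

$$\tilde U(x):=U(x_\gamma+x)+\gamma=\sum_{i=1}^mw_i\log|1-x/\rho_i|,$$

where $m\le k$ and $0<\rho_1<\dots<\rho_m\le K$. By (2), $\tilde U\le0$ on $[0,K]$.

The derivative $\tilde U'(x)=\sum_iw_i/(x-\rho_i)$ has a zero $\xi_j$ in each interval $(\rho_j,\rho_{j+1})$. Since the weights sum to one, it equals $\prod_{j<m}(x-\xi_j)/\prod_i(x-\rho_i)$. Thus

$$|\tilde U'(0)|=\frac1{\rho_m}\prod_{j<m}\frac{\xi_j}{\rho_j}.\tag{4}$$

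Let $\varphi(u)=\log|1-u|+u/(1-u)$. We have $\varphi'(u)=u/(1-u)^2$ and $\varphi(0)=\varphi(c)=0$, so $\varphi>0$ on $(0,1)\cup(c,\infty)$. On the other hand,

$$\sum_iw_i\,\varphi(\xi_j/\rho_i)=\tilde U(\xi_j)-\xi_j\tilde U'(\xi_j)\le0.$$

If $\xi_j>c\rho_j$, every term on the left would be positive. Hence $\xi_j\le c\rho_j$. Also, $\tilde U(K)\le0$ forces $\rho_m\ge K/2$. By (4), $|U'(x_\gamma)|\le2c^{k-1}/K$. Finally, concavity gives $\gamma\le x_\gamma|U'(x_\gamma)|\le|U'(x_\gamma)|$. ∎

**Theorem 1.** *For all $k\ge1$, $\kappa>1$ and $\epsilon\in(0,\frac12]$,*

$$N_k(\kappa,\epsilon)\ge\frac{(\kappa-1)\log(1/\epsilon)}{2c^{k-1}}.$$

*For fixed $k$, the ratio of the two sides tends to $1$ as $\kappa\to\infty$, uniformly in $\epsilon$.*

*Proof.* The inequality follows from (1) and Proposition 2. For the converse, rescale the spectrum to $[1/\kappa,1]$ and fix a block from Proposition 1, with length $n$ and sum $T$. Its polynomial decreases from $1$ near zero, and its modulus is bounded away from $1$ on the rest of $[0,1]$. For large $\kappa$, therefore, $\max_{[1/\kappa,1]}|p|=p(1/\kappa)\le e^{-T/\kappa}$. Repeating the block gives $N_k\le n\lceil\kappa\log(1/\epsilon)/T\rceil$, where $T/n>a$. Let $a$ increase to $2c^{k-1}$. ∎

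## 5 Codebooks of Arbitrary Size

Proposition 1 uses widely separated step sizes. Once $k$ is comparable to $\log\kappa$, the interval $[1/\kappa,1]$ has no room for such a separation. The complexity is then governed by the available logarithmic spacing $s=\log\kappa/k$.

### 5.1 The exponent

For $s>0$, let $\alpha(s)$ be the smallest $\alpha\in(\frac12,1)$ such that

$$\sum_{j\in\mathbb Z}e^{\alpha js}\log\big|1-xe^{-js}\big|\le0\qquad\text{for all }x>0.\tag{5}$$

This is the stability condition for an idealized schedule that uses the step $e^{-js}$ with relative frequency $e^{\alpha js}$.

**Proposition 3.** *(i) The number $\alpha(s)$ exists, and for $\alpha=\alpha(s)$ equality holds in (5) at some $\bar x\in(1,e^s)$. (ii) As $s\to\infty$, we have $e^{(1-\alpha(s))s}\to c$. (iii) As $s\to0$,*

$$\alpha(s)=\frac12+\Big(\frac{\log2}{2\pi^2}+o(1)\Big)s.$$

The proof is in Appendix A.1.

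### 5.2 Changing the condition number

The next proposition lets us absorb constant factors in $\kappa$ without enlarging the codebook.

**Proposition 4.** *Suppose a potential has rate at least $\gamma>0$ on $[1,\kappa]$, and let $R\ge1$. Then some potential with the same weights has rate at least $\gamma/R$ on $[1,1+R(\kappa-1)]$.*

*Proof.* Clip the potential to obtain $U$, and put $a=(1-1/R)x_\gamma$. The function $U(a+x_\gamma x/R)-U(a)$ is a potential with the same weights. On the stated interval, the argument $a+x_\gamma x/R$ lies in $[x_\gamma,\kappa]$, so the first term is at most $-\gamma$. Concavity gives $U(a)\ge-(1-1/R)\gamma$. ∎

### 5.3 Matching upper and lower bounds

In the next two propositions, $s>0$ and $k\ge1$ are arbitrary, $\kappa=e^{ks}$ and $\alpha=\alpha(s)$.

**Proposition 5.** *If $\kappa\ge10^5$, there is a polynomial $p$ with $p(0)=1$ such that (i) its roots lie in $\{\kappa^{1/k},\kappa^{2/k},\dots,\kappa\}$; (ii) its degree is at most $6\kappa^\alpha$; (iii) $|p|\le\frac12$ on $[10^5,\kappa]$.*

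**Proposition 6.** *We have $\gamma_k(17\kappa)\le32\pi\,\kappa^{-\alpha}$.*

Proposition 5 is proved in Appendix A.2, by rounding the frequencies in (5) to integers and truncating the sum. Proposition 6 is proved in Appendix A.3. There we build a function from the idealized schedule and rearrange it, at no cost in Dirichlet energy, to fit any competing schedule. The energy bounds the condition number that the competitor can handle.

**Theorem 2.** *There are absolute constants $C_1,C_2>0$ such that, for all $k\ge1$, $\kappa\ge2$ and $\epsilon\in(0,\frac12]$,*

$$C_1\,\kappa^{\alpha(\log\kappa/k)}\log(1/\epsilon)\le N_k(\kappa,\epsilon)\le C_2\,\kappa^{\alpha(\log\kappa/k)}\log(1/\epsilon).$$

*Proof.* Since $1+33(\kappa-1)\ge17\kappa$, Propositions 4 and 6 give

$$\gamma_k(\kappa)\le33\,\gamma_k(17\kappa)\le1056\pi\,\kappa^{-\alpha}.$$

The lower bound follows from (1).

For the upper bound, put $R=2\cdot10^5$. If $\kappa<R$, the constant step $1/\kappa$ suffices. Otherwise, rescale the polynomial of Proposition 5 to the interval $[1,\kappa/10^5]$ and apply Proposition 4. The weights, and hence the integer multiplicities, are unchanged. Since $1+R(\kappa/10^5-1)\ge\kappa$, we obtain a block with at most $k$ values and $6\kappa^\alpha$ steps that contracts by $2^{-1/R}$ on $[1,\kappa]$. Repeat it $\lceil R\log_2(1/\epsilon)\rceil$ times. ∎

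### 5.4 Adaptive selection

One instance defeats all sequences drawn from a given codebook. The lower bounds in Theorems 1 and 2 therefore also hold for randomized rules, for line search over the codebook, and even for rules that know the objective.

**Theorem 3.** *For every codebook of $k$ real numbers and every $\gamma>\gamma_k(\kappa)$, there are a quadratic on $\mathbb R^{k+1}$ with spectrum in $[1,\kappa]$ and a point $\mathbf x_0\ne\mathbf x^*$ such that every sequence of steps from the codebook satisfies*

$$\|\mathbf x_n-\mathbf x^*\|\ge e^{-\gamma n}\|\mathbf x_0-\mathbf x^*\|\qquad\text{for all }n.$$

*Proof.* Let the codebook be $\{h_1,\dots,h_k\}$. Let $Z\subset\mathbb R^k$ consist of the vectors $(\log|1-h_ix|)_{i\le k}$, $x\in[1,\kappa]$, that have finite entries. For every probability vector $w$, we have $\sup_{z\in Z}w\cdot z\ge-\gamma_k(\kappa)$. By the minimax theorem, some point in the convex hull of $Z$ has all coordinates at least $-\gamma$. Carathéodory's theorem then gives $\lambda_0,\dots,\lambda_k\in[1,\kappa]$ and a probability vector $\nu$ with

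$$\sum_j\nu_j\log|1-h_i\lambda_j|\ge-\gamma\qquad\text{for every }i.$$

Take $\mathbf A=\operatorname{diag}(\lambda_j)$ and $\mathbf x_0-\mathbf x^*=(\sqrt{\nu_j})_j$. By Jensen's inequality,

$$\|\mathbf x_n-\mathbf x^*\|^2=\sum_j\nu_j\,p(\lambda_j)^2\ge\exp\Big(2\sum_j\nu_j\log|p(\lambda_j)|\Big)\ge e^{-2\gamma n}.\qquad∎$$

## 6 The Codebook Size Needed for Acceleration

**Corollary 1.** *Let $\kappa\to\infty$, $k=k(\kappa)$ and $\epsilon\le\frac12$.*

*(i) If $k=o(\log\kappa)$, then $N_k=\Theta\big(\kappa\,(c+o(1))^{-k}\log(1/\epsilon)\big)$.*

*(ii) If $k/\log\kappa\to\infty$, then*

$$N_k=\Theta\big(\sqrt\kappa\log(1/\epsilon)\big)\cdot\exp\Big(\Big(\frac{\log2}{2\pi^2}+o(1)\Big)\frac{\log^2\kappa}k\Big).$$

*(iii) $N_k=\mathcal O(\sqrt\kappa\log(1/\epsilon))$ if and only if $k=\Omega(\log^2\kappa)$.*

*Proof.* Parts (i) and (ii) follow from Theorem 2 and Proposition 3. Sufficiency in (iii) follows from (ii). Suppose that $k=o(\log^2\kappa)$ along a subsequence. Replacing $k$ by $\max(k,\lceil\log^{3/2}\kappa\rceil)$ cannot increase $N_k$, and (ii) then shows that $N_k/(\sqrt\kappa\log(1/\epsilon))$ is unbounded. ∎

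Thus an index of $2\log_2\log\kappa+\mathcal O(1)$ bits per step is necessary and sufficient for full acceleration on quadratics.

The lower bounds also apply to every function class that contains the quadratics.

**Corollary 2.** *(i) Fix $\delta>0$. A schedule that reaches relative error $\epsilon\le\frac12$ in $\mathcal O(\kappa^{1-\delta}\log(1/\epsilon))$ steps on all $1$-strongly convex, $\kappa$-smooth functions has at least $\delta\log_c\kappa-\mathcal O(1)$ distinct values.*

*(ii) If an $n$-step schedule with $k$ values guarantees $f(\mathbf x_n)-f(\mathbf x^*)\le E\|\mathbf x_0-\mathbf x^*\|^2$ on all $1$-smooth convex functions, then $E\ge1/(32c^{k-1}n)$.*

*Proof.* Part (i) is immediate from Theorem 1. For (ii), we may assume $8E<1$. One-dimensional quadratics give $xp(x)^2\le2E$ on $[0,1]$, so $|p|\le\frac12$ on $[8E,1]$. Theorem 1 gives $1/(8E)\le1+2c^{k-1}n/\log2\le4c^{k-1}n$. ∎

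Write $\rho=1+\sqrt2$. The silver schedules achieve $\mathcal O(\kappa^{\log_\rho2}\log(1/\epsilon))$ iterations with $\mathcal O(\log\kappa)$ values in setting (i). In setting (ii) they achieve $E=\mathcal O(n^{-\log_2\rho})$ with $\mathcal O(\log n)$ values, when $n+1$ is a power of two (Altschuler & Parrilo, 2025a; 2025b). Corollary 2 shows that both codebook sizes are optimal in order, and that they are needed for any polynomial acceleration.

## 7 Discussion

**Comparison with Earlier Upper Bounds:** Cycling through $k$ Chebyshev steps costs $\Theta(\kappa/k+\sqrt\kappa)$ iterations per constant-factor reduction of the error. The silver schedule gains a factor of $\rho/2\approx1.207$ per value and saturates at $\kappa^{0.7864\ldots}$. On quadratics, the optimal initial gain is $4.5911\ldots$ per value, and the count reaches order $\sqrt\kappa$ with $\Theta(\log^2\kappa)$ values.

**Comparison with Earlier Lower Bounds:** The classical $\Omega(\sqrt\kappa\log(1/\epsilon))$ bound is the case $k\to\infty$ of Theorem 2. Our bound is larger by an unbounded factor whenever $k=o(\log^2\kappa)$. Theorem 1 extends the obstruction of Agarwal et al. (2021) to every pattern and every fixed $k$, with the sharp constant. Powers of two, or floating-point numbers with a fixed mantissa length, leave only $\mathcal O(\log\kappa)$ values after clipping. By Theorem 2, Proposition 3(iii) and monotonicity in $k$, they require $\kappa^{1/2+\Omega(1)}$ iterations.

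**Intermediate Iterates:** Our schedules have positive steps. If they are run in increasing order, then $\|\mathbf x_t-\mathbf x^*\|\le\|\mathbf x_0-\mathbf x^*\|$ at all times. To see this, let $h$ be the latest step and $x$ an eigenvalue. If $hx\le2$, every factor so far has modulus at most one. Otherwise every remaining factor has modulus at least one, so the partial product is at most $|p(x)|\le\epsilon$ in modulus.

**Future Work:** The exact trade-off is proved here only for quadratics. For general smooth strongly convex functions, the optimal gain per value lies between $\rho/2$ and $c$ and remains undetermined. We have not analyzed the amplification of gradient noise or rounding errors, and we have not optimized the constants in Theorem 2.

## A Proofs

We use four standard facts. See Ransford (1995) for the first three and Scholtes (2012) for the last.

- **Phragmén–Lindelöf.** A harmonic function on a quadrant that is at most $\mathcal O(1+|z|)$, and has nonpositive upper limits at all finite boundary points, is nonpositive.
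- **Koebe.** If $F$ is holomorphic and injective on the unit disc and $F(0)=0$, its image contains the open disc of radius $|F'(0)|/4$ about $0$.
- **Bernstein–Walsh.** If $U$ is subharmonic on $\mathbb C$, $U\le0$ on $[0,\kappa]$ and $U(z)\le\log|z|+\mathcal O(1)$ at infinity, then $U$ is at most the Green function of the complement of $[0,\kappa]$. In particular, $U(-t)\le2\operatorname{arsinh}\sqrt{t/\kappa}$ for $t>0$.
- **Selections.** A continuous function that agrees at each point with one of finitely many locally Lipschitz functions is locally Lipschitz.

Throughout, $q=e^s$. Define $Q(y)=q^j$ for $q^{\alpha(j-1)}<y\le q^{\alpha j}$, $j\in\mathbb Z$, and put

$$V(z)=\int_0^\infty\log|1-z/Q(y)|\,dy=(1-q^{-\alpha})\sum_{j\in\mathbb Z}q^{\alpha j}\log|1-zq^{-j}|.$$

The series converges away from the roots because $0<\alpha<1$, and $V(qz)=q^\alpha V(z)$. Condition (5) is equivalent to $\max_{[1,q]}V\le0$.

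### A.1 The proof of Proposition 3

**Part (i).** Let $\alpha\in[\frac12,1)$. For $y\le1$ we have $y^2\le y^{1/\alpha}\le Q(y)\le1$, and for $y>1$ we have $Q(y)\ge q$. Put

$$B=\int_1^\infty\frac{dy}{Q(y)}=\frac{1-q^{-\alpha}}{q^{1-\alpha}-1}.$$

For $x\in[1,q]$, splitting the integral at $y=1$ gives

$$V(x)\le\int_0^1\log(x/y^2)\,dy-Bx=\log x+2-Bx.\tag{6}$$

As $\alpha\to1$ we have $B\to\infty$, so $\max_{[1,q]}V<0$ for $\alpha$ near $1$. Termwise integration and a classical Mellin transform give

$$\frac1{1-q^{-\alpha}}\int_1^q\frac{V(x)}{x^{\alpha+1}}\,dx=\int_0^\infty\frac{\log|1-u|}{u^{\alpha+1}}\,du=\frac\pi\alpha\cot\pi\alpha.\tag{7}$$

At $\alpha=\frac12$ this vanishes. Since $V$ is negative near $1$, its maximum is then positive. The function $e^{V(x)}$ is jointly continuous in $(\alpha,x)$, so the maximum is continuous in $\alpha$. It therefore has a first zero in $(\frac12,1)$, which proves (i).

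From now on $\alpha=\alpha(s)$. Evaluating (6) at $\bar x>1$ gives

$$B\le(2+\log\bar x)/\bar x\le2.\tag{8}$$

**Part (ii).** Put $b=1/(q^{1-\alpha}-1)$, which stays bounded as $s\to\infty$ by (8). Consider the sum (5) for $x\in(1,q)$ and large $q$.

- The term $j=0$ is $\log(x-1)$.
- The terms $j<0$ are nonnegative, with total at most $\sum_{i\ge1}q^{-i/2}(i+1)s=o(1)$.
- The terms $j>0$ total at most $-bx$. At $x=c$ they total $-bc+o(1)$.

Inequality (5) at $x=c$ gives $b\ge\log(c-1)/c-o(1)=1/(c-1)-o(1)$. Equality at $\bar x$, together with (3), gives $0\le\bar x\big(1/(c-1)-b\big)+o(1)$. Hence $b\to1/(c-1)$, which means $q^{1-\alpha}\to c$.

**Part (iii).** By (8), $\alpha/(1-\alpha)\le2e^{2s}$, so $\alpha\le\frac34$ for small $s$. Write $x=e^{\vartheta s}$. The sum in (5), divided by $x^\alpha$, equals $\sum_jf_1((j-\vartheta)s)$, where $f_1(t)=e^{\alpha t}\log|1-e^{-t}|$. By (7), $\int_{\mathbb R}f_1=\frac\pi\alpha\cot\pi\alpha$.

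We remove the singularity using $f_0(t)=\frac12\log\frac{t^2}{1+t^2}$, which has integral $-\pi$. The product formula for the sine gives, uniformly in $\vartheta\notin\mathbb Z$,

$$\sum_jf_0((j-\vartheta)s)=\log\frac{|\sin\pi\vartheta|}{|\sin\pi(\vartheta+i/s)|}=\log|2\sin\pi\vartheta|-\frac\pi s+o(1).$$

Near zero, $d=f_1-f_0$ is $(e^{\alpha t}-1)\log|t|$ plus a smooth function. Thus $d$ is integrable and absolutely continuous, and $d'$ depends continuously on $\alpha\in[\frac12,\frac34]$ in $L^1(\mathbb R)$. With $\{\cdot\}$ denoting the fractional part, Euler's summation formula gives

$$\sum_jd((j-\vartheta)s)-\frac1s\int_{\mathbb R}d=\int_{\mathbb R}d'(t)\Big(\Big\{\frac ts+\vartheta\Big\}-\frac12\Big)dt.$$

The right side tends to zero by the Riemann–Lebesgue lemma. The convergence is uniform in $\vartheta$ and $\alpha$, because the functions $d'$ form a compact subset of $L^1$. Therefore

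$$\sum_jf_1((j-\vartheta)s)=\frac\pi{\alpha s}\cot\pi\alpha+\log|2\sin\pi\vartheta|+o(1).$$

By (i), the maximum over $\vartheta$ is zero. So $\frac\pi\alpha\cot\pi\alpha=-s(\log2+o(1))$. This forces $\alpha\to\frac12$, and the left side is then $-(2\pi^2+o(1))(\alpha-\frac12)$. ∎

### A.2 The proof of Proposition 5

**Step 1: a bound off the real axis.** By (8), for every complex $z$,

$$V(z)\le\int_0^1\log\frac{1+|z|}{y^2}\,dy+B|z|\le2+3|z|.$$

Also $V\le0$ on the positive axis. Applying Phragmén–Lindelöf to $V(z)-2-3\operatorname{Im}z$ gives $V(z)\le2+3\operatorname{Im}z$ in the first quadrant.

**Step 2: integer multiplicities.** Fix $x\ge10^5$, and take $z$ in the first quadrant with $|z|=x$ and $\operatorname{Im}z=1$. Let $\psi(y)=\log|1-z/Q(y/2)|$. Then $\int_0^\infty\psi=2V(z)\le10$.

For real $u$, the expression $|1-zu|^2$ is a convex quadratic with minimum $1/x^2$. Since $Q$ is nondecreasing and left-continuous, there is a $y_0$ such that $\psi$ is nonincreasing on $(0,y_0]$ and nondecreasing on $(y_0,\infty)$. Moreover $\psi\ge-\log x$.

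For integers $1\le m\le y_0$, bound $\psi(m)$ by $\int_{m-1}^m\psi$. For integers $m>y_0$, bound it by $\int_m^{m+1}\psi$. Exactly one unit interval is unused, so

$$\sum_{m\ge1}\psi(m)\le10+\log x.$$

Both $\psi(1)$ and $\psi(2)$ are at least $\log(x-1)$. Also $|1-x/r|\le|1-z/r|$ for $r>0$. Hence

$$\sum_{m\ge3}\log|1-x/Q(m/2)|\le10+\log x-2\log(x-1)\le-\log2.\tag{9}$$

**Step 3: truncation.** Put $M=\kappa^\alpha$. For $3\le m\le2M$, the root $Q(m/2)$ belongs to $\{q,\dots,q^k\}$. For $m>2M$ it exceeds $\kappa$. If $r\ge\kappa\ge x$, concavity of the logarithm gives

$$(\kappa/r)\log(1-x/\kappa)\le\log(1-x/r).\tag{10}$$

Since $Q(My)=\kappa Q(y)$,

$$T:=\sum_{m>2M}\frac\kappa{Q(m/2)}\le1+2\kappa\int_M^\infty\frac{dy}{Q(y)}=1+2MB\le1+4M.$$

Define

$$p(x)=(1-x/\kappa)^{\lceil T\rceil}\prod_{3\le m\le2M}\big(1-x/Q(m/2)\big).$$

Its degree is at most $6M$. By (9) and (10), $|p|\le\frac12$ on $[10^5,\kappa]$. ∎

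### A.3 The proof of Proposition 6

The proof has five steps. The first three construct a test function from the idealized schedule. The last two apply it to an arbitrary potential.

Let $\mathbb H$ be the open upper half-plane, and let $L(y)=\{t+iy:t\ge0\}$ be the horizontal ray at height $y$. We use two maps of the form

$$F(z)=-\sum_iw_i\operatorname{Log}(1-z/r_i),\qquad w_i,r_i>0,$$

with the principal logarithm. Write $U=-\operatorname{Re}F$. Such a map has three properties.

**(a)** It is injective on $\mathbb H$. Indeed, $F'(z)=\sum_iw_i/(r_i-z)$ has positive imaginary part there, and each difference quotient is an average of $F'$ over a segment.

**(b)** At a real point $x\neq0$ that is not a root, its boundary value is $-U(x)+i\pi\sum_{r_i<x}w_i$.

**(c)** For $z\in\mathbb H$ with $|z|=t$,

$$\operatorname{Re}F(z)\ge-U(-t),\qquad0<\operatorname{Im}F(z)\le\frac\pi{\log2}\,U(-t).$$

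The last bound follows from $|\arg(1-z/r)|\le\pi\min(1,t/r)\le\frac\pi{\log2}\log(1+t/r)$.

**Step 1: the geometric comb.** Let $\Phi$ be the map with roots $q^j$ and weights $(1-q^{-\alpha})q^{\alpha j}$, $j\in\mathbb Z$. Then $\operatorname{Re}\Phi=-V$ and $\Phi(qz)=q^\alpha\Phi(z)$. We claim that $\Phi$ maps $\mathbb H$ onto the connected open set

$$\Omega=\mathbb H\setminus\bigcup_{j\in\mathbb Z}L(\pi q^{\alpha j}).$$

By Proposition 3(i), the maximum of $V$ on each interval $(q^j,q^{j+1})$ is zero. By (b), $\Phi$ maps this interval onto the slit $L(\pi q^{\alpha j})$. It sends the roots to $\infty$ and the negative axis into itself.

The modulus $|\Phi|$ is bounded away from zero on the closed half-annulus $1\le|z|\le q$. By scaling, $\Phi(z)\to\infty$ as $z\to\infty$. As $z\to0$, we have $V(-|z|)\to0$, so by (c) all finite limit points of $\Phi(z)$ lie in $[0,\infty)$.

Thus the open set $\Phi(\mathbb H)$ meets $\Omega$ and has no boundary point in $\Omega$. It therefore contains $\Omega$. Every slit point is a boundary value of $\Phi$, and an injective open map cannot also take such a value in the interior. This proves the claim.

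Define $u(\omega)=1-\frac1\pi\arg\Phi^{-1}(\omega)$ on $\Omega$, with $u=1$ on the slits and $u=0$ on the negative axis. The boundary behavior above makes $u$ continuous on $\mathbb H\cup(-\infty,0)$. It is harmonic on $\Omega$. By reflection on each side of a slit, it is locally Lipschitz in $\mathbb H$ away from the tips of the slits.

Write $\omega=e^{\tau+i\theta}$. The Dirichlet energy $\int|\nabla u|^2$ is conformally invariant, so it is the same in the coordinates $(\tau,\theta)$. The function $u$ is periodic in $\tau$ with period $\ell=\alpha s$, and its energy per period is

$$\int_{\mathbb H\cap\{1<|z|<q\}}\frac{|\nabla\arg z|^2}{\pi^2}=\frac s\pi.\tag{11}$$

**Step 2: a curve of maxima.** We show that for each $\theta\in(0,\pi)$, the function $u(\cdot,\theta)$ has exactly one maximizer modulo $\ell$. For $\theta\le\pi/2$, the ray of angle $\theta$ meets each slit once, and $u<1$ off the slits. This settles that case.

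For $\theta>\pi/2$, we first show that $u(\cdot,\theta)$ takes each value at most twice per period. Suppose it takes the value $1-\phi/\pi$ three times, where $0<\phi<\pi$. Then

$$G(t)=\operatorname{Im}\big(e^{-i\theta}\Phi(te^{i\phi})\big)$$

has three positive zeros that are distinct modulo multiplication by $q$. Since $G(qt)=q^\alpha G(t)$, Rolle's theorem gives three such zeros of

$$G'(t)=\frac1{2i}\Big(e^{i(\phi-\theta)}\Phi'(te^{i\phi})-e^{-i(\phi-\theta)}\Phi'(te^{-i\phi})\Big).$$

This expression is meromorphic in $t\in\mathbb C\setminus\{0\}$, with simple poles exactly at $q^je^{\pm i\phi}$. It satisfies $G'(qt)=q^{\alpha-1}G'(t)$. So the integrals of its logarithmic derivative over $|t|=r$ and $|t|=qr$ agree for generic $r$. By the argument principle, it has exactly two zeros between these circles, a contradiction.

If there were two maximizers modulo $\ell$, a value slightly below the maximum would be taken at least four times per period. The maximizer is therefore unique.

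By uniqueness and compactness, the maximizer depends continuously on $\theta$ as a point of $\mathbb R/\ell\mathbb Z$. Lift it to a continuous function $\chi:(0,\pi)\to\mathbb R$ with $\chi(\theta)=\log(\pi/\sin\theta)$ for $\theta\le\pi/2$. Put

$$g(\theta)=\max_\tau u(\tau,\theta),\qquad\Gamma_a=\{\tau=\chi(\theta)+a\},\qquad C[a,b]=\bigcup_{a\le t\le b}\Gamma_t.$$

The curve $\Gamma_a$ has measure zero and contains the ray $L(\pi e^a)$, on which $g=1$.

**Step 3: moving the slits at no cost in energy.** A *tile* of length $b-a\ge0$ is a continuous function $v$ on $C[a,b]$ with two properties:

- $v\le g$ everywhere, with equality on $\Gamma_a\cup\Gamma_b$;
- $C[a,b]$ has a finite Borel partition, on each part of which $v$ equals a $\tau$-translate of $u$.

The energy of a tile is the sum of the energies of these translates over their parts. Translates of tiles are tiles. By (11), $u$ on $C[0,\ell]$ is a tile of energy $s/\pi$.

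*Two tiles of lengths $a$ and $b$ can be exchanged for tiles of lengths $m$ and $a+b-m$ with the same total energy, whenever $0\le m\le\min(a,b)$.* To do so, place the first tile $v_1$ on $C[0,a]$ and the second tile $v_2$ on $C[a-m,a+b-m]$. They overlap in $C[a-m,a]$.

The short new tile is $\max(v_1,v_2)$ on the overlap. The long one is $v_1$ before the overlap, $\min(v_1,v_2)$ on it, and $v_2$ after it. On $\Gamma_{a-m}$ we have $v_2=g\ge v_1$, and on $\Gamma_a$ we have $v_1=g\ge v_2$. So both new functions are continuous and equal $g$ on their end curves. At each point of the overlap they use $v_1$ and $v_2$ once each, so the total energy is unchanged.

It follows that any $k$ nonnegative lengths with sum $k\ell$ are realized by tiles of total energy $ks/\pi$. We prove this by induction on the number of lengths different from $\ell$. If there are any, choose $\ell_i<\ell<\ell_j$ and replace this pair by $(\ell,\ell_i+\ell_j-\ell)$. The new list is realized by induction. One exchange with $m=\ell_i$ recovers the original list.

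Now put $\eta=\pi e^{-k\ell}=\pi\kappa^{-\alpha}$. Let $Y\subset(\eta,\pi]$ be any set of at most $k$ heights that contains $\pi$. The points $\log(y/\pi)$, $y\in Y$, cut $[-k\ell,0]$ into at most $k$ intervals, which we pad to $k$ with intervals of length zero. Lay tiles on these intervals and extend with period $k\ell$. Call the result $v$.

The function $v$ is a continuous selection of finitely many translates of $u$. It is therefore locally Lipschitz off a discrete subset of $\mathbb H$, and its gradient agrees almost everywhere with that of the selected translate. It extends continuously to the negative axis. The set

$$D=\{\omega\in\mathbb H:\eta<\operatorname{dist}(\omega,[0,\infty))<\pi\}$$

is a fundamental domain for dilation by $e^{k\ell}$, up to a null set. Hence

$$v=0\text{ on }(-\infty,0),\qquad v=1\text{ on }L(y)\text{ for }y\in Y\cup\{\eta\},\qquad\int_D|\nabla v|^2=\frac{ks}\pi.\tag{12}$$

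**Step 4: the map of a competing potential.** Put $K=17\kappa$. Suppose, for a contradiction, that a potential $U$ with at most $k$ terms has rate $\gamma>32\eta$ on $[1,K]$. We may assume it is clipped, with roots $r_1<\dots<r_m$ in $[1,K]$. Let $F$ be its map. Then $0<\operatorname{Im}F<\pi$ on $\mathbb H$.

The function $J(y)=-\int_0^y\log|1-t|\,dt$ satisfies $J(y)=y+(1-y)\log(1-y)\le y^2$ for $y<1$, and $J(y)\le2$ for all $y\ge0$. Thus $J(y)\le2y^2$. Since $U\le0$ on $[0,1]$ and $U\le-\gamma$ on $[1,2]$,

$$\gamma\le-\int_0^2U=\sum_iw_ir_iJ(2/r_i)\le8\sum_i\frac{w_i}{r_i}=8F'(0).$$

The map $F$ is injective on $\mathbb C\setminus[r_1,\infty)$, because it maps each open half-plane injectively into itself and is increasing on $(-\infty,r_1)$. This domain contains the unit disc. Koebe's theorem and injectivity give

$$|F(z)|\ge F'(0)/4>\eta\qquad\text{for }|z|\ge1\text{ in this domain}.\tag{13}$$

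Since $U\le0$ on $[0,K]$, the Bernstein–Walsh inequality gives $U(-t)\le\frac12$ for $0<t\le K/16$. By (c), for $z\in\mathbb H\cup(-\infty,0)$,

$$|F(z)|\le5\,U(-|z|)<\pi\qquad\text{if }|z|\le K/16\text{ and }\operatorname{Re}F(z)\le0.\tag{14}$$

**Step 5: comparison of energies.** Let $Y$ consist of the heights $\pi(w_1+\dots+w_j)$ that exceed $\eta$, and take $v$ from (12). Fix $t\in(1,K/16)$ that is not a root. Follow the curve $F(te^{i\phi})$ as $\phi$ decreases from $\pi$ to $0$.

The curve starts on the negative axis, where $v=0$. By (13) and (14), it enters $D$, and all of its later points with nonpositive real part lie in $D$. There are two cases.

- If it leaves $D$ at some $\phi>0$, then its first exit is through $L(\eta)$, because $\operatorname{Im}F<\pi$.
- Otherwise, by (b), its endpoint has real part $-U(t)>0$ and imaginary part in $Y\cup\{\eta\}$.

In both cases $v\circ F$ goes from $0$ to $1$ along an arc of the circle $|z|=t$ whose interior is mapped into $D$. For all but countably many $t$, this arc avoids the points where $v\circ F$ fails to be locally Lipschitz. The Cauchy–Schwarz inequality then gives, for almost every $t$,

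$$\int_{\{\phi\in(0,\pi):\,F(te^{i\phi})\in D\}}|\nabla(v\circ F)|^2\,t\,d\phi\ge\frac1{\pi t}.$$

Integrate over $t\in(1,K/16)$. Injectivity of $F$, conformal invariance and (12) give

$$\frac1\pi\log\frac K{16}\le\int_D|\nabla v|^2=\frac{ks}\pi=\frac1\pi\log\kappa.$$

This contradicts $K=17\kappa$. Hence $\gamma_k(17\kappa)\le32\eta=32\pi\kappa^{-\alpha}$. ∎
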